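# An Approximate Index Theorem for Mortal Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mortal bandit, each of $k$ arms expires at random, after $L$ steps on average, and is replaced by an arm of unknown payoff. Arms die while they wait, so the problem is restless and Gittins' theorem does not apply. The known optimal algorithm needs noiseless rewards and an inexhaustible supply of unexplored arms.

We drop both assumptions. We construct an index, computable in polynomial time, such that always pulling the arm of largest index incurs at most 12 times the steady-state *regret* of the best possible algorithm. This holds for every $k$, every $L$, every payoff distribution and every finite-state model of feedback. It extends to Bernoulli rewards with an arbitrarily small additive error. The same computation determines the optimal regret within a factor of 12. A variant of the index, given twice the traffic, earns at least as much per pull as the optimal algorithm. In contrast, the regret of the Gittins index can exceed the optimum by a factor of order $k$.

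## 1 Introduction

An ad server works with an inventory that never stops changing. It learns the value of an ad only by showing it, and what it learns becomes useless when the campaign ends. Chakrabarti, Kumar, Radlinski and Upfal [4] captured this in the *mortal multi-armed bandit*. There are $k$ arms with payoffs drawn from a known distribution, and in every step each arm is replaced with probability $1/L$. An algorithm is judged by its long-run regret per step against the best arm then alive.

Their analysis assumes that an unexplored arm is always on hand. Under this assumption they find the optimal algorithm when one pull reveals the payoff, and they adapt it to noisy rewards. The assumption lets an algorithm treat one arm at a time, since it never has to fall back on an arm that it set aside. In the $k$-armed model itself, which is the one they simulate, only $k/L$ arms are born per step. Partly explored arms then compete for pulls, serve as reserves, and die while waiting. The resulting dynamic program is exponentially large.

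For immortal arms with discounting, Gittins' theorem replaces the dynamic program by one number per arm. We prove an approximate counterpart for mortal arms. A computation on a single arm yields an index and a number $\Lambda$ such that, in every instance,

$$\Lambda\ \le\ \text{optimal regret}\ \le\ \text{regret of the index algorithm}\ \le\ 12\,\Lambda .$$

No regularity of the payoff distribution is assumed, and no limit in $k$ or $L$ is taken. The guarantee is multiplicative in the regret, which may be polynomially small in $L$ or exponentially small in $k$. We also show that, with a variant of the index, doubling the number of pulls per lifetime fully makes up for not planning optimally.

The index rests on the observation that an arm can lose its value in two ways: it can die, or a better arm can be born. The second risk is greater for mediocre arms. We therefore use a separate discount factor at each payoff level, determined by how often newborn arms compete at that level. Section 6 shows that discounting by the death rate alone does not suffice.

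## 2 Modeling mortality and feedback

There are $k\ge2$ slots, each holding one arm, and initially all arms are newborn. In each step the algorithm pulls one arm. Every arm then dies independently with probability $p\in(0,1)$, and a newborn arm takes its slot. Deaths are seen when they happen and are not announced in advance. This is the *timed death* model of [4]. We write $L=1/p$ and $\beta=1-p$.

Arms are i.i.d. and independent of the death times. An arm has a hidden payoff $\mu\in[0,1]$, the expected reward of each of its pulls, with distribution function $F$. What has been observed about the arm is summarized by a *state* in a finite set $X$. The state of a newborn arm has law $\pi$, and a pull moves it from $x$ to $y$ with probability $P(x,y)$. Given all observations, the payoff of an arm in state $x$ has law $F_x$. Thus

$$F=\sum_x\pi(x)F_x,\qquad F_x=\sum_yP(x,y)F_y .$$

Algorithms know the model, may use the entire history, and may randomize.

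This covers any finite-state signal, as well as side information available at birth. A vacant slot can be modeled as an arm of known payoff 0. Section 5.3 treats the two reward functions of [4]: the *state-aware* case, where a pull reveals $\mu$, and the *state-oblivious* case, where it returns a Bernoulli($\mu$) variable.

Let $r(x)$ be the mean of $F_x$, let $a_\lambda(x)=1-F_x(\lambda)$, and write $(Pf)(x)=\sum_yP(x,y)f(y)$. Then $Pr=r$ and $Pa_\lambda=a_\lambda$. Given the history, the live payoffs are independent, with laws given by their states. Unconditionally they are i.i.d. with law $F$, whatever the algorithm does.

The regret of a step is the largest live payoff minus the payoff of the pulled arm. Let $\mathrm{Reg}(T)$ be its expected sum over $T$ steps. The *steady-state regret* is $\limsup_T\mathrm{Reg}(T)/T$, and the *steady-state reward* is the expected largest payoff minus this quantity. We write $R^*$ for the optimal steady-state regret and $\mathrm{OPT}(L)$ for the optimal steady-state reward.

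## 3 Related work

The closest work is [4]. Its unlimited-supply setting is akin to bandits with infinitely many arms. There, index policies are optimal under discounting [1], and asymptotically optimal regret is known for regular priors [2, 3, 5]. Tracà et al. [14] bound the regret of mortal bandit algorithms that use known or estimated lifetimes. Zheng et al. [20] study dynamic regret with arriving arms. Jia et al. [8] obtain regret rates for many simultaneous plays, fixed lifetimes, and priors whose density is bounded above and below. We know of no earlier efficient algorithm for mortal arms whose regret is within a universal constant of the optimum on every instance.

Gittins' theorem [6] survives the arrival of new arms [18], provided that idle arms do not change. Righter and Shanthikumar [11] give conditions under which an index policy remains optimal when arms expire independently. In general, idle arms that change make the problem restless [19], and restless bandits are PSPACE-hard [10]. Guha et al. [7] use potential functions to approximate the optimal *reward* within a constant factor for several restless classes. Such a guarantee allows constant regret even when $R^*$ is tiny. For a fixed set of arms, Sellke and Valiant [13] show that Thompson sampling is 2-competitive in the number of mistakes, a measure that ignores their size.

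We borrow several tools. With a constant discount factor, our functions $g_\lambda$ are the tail probabilities of the surrogate values behind the proofs of Gittins' theorem by Whittle [17] and Weber [16]; see [12] for an exposition. Computing indices from the top down follows [15]. Comparing with an optimum that has fewer resources follows [9]. The new ingredients are the self-consistent discount factors, the potential that accounts for deaths among idle arms, and the charging of the remaining error to regret.

## 4 Upper bounds on mortal reward

Put $u_t=1-\beta^t$. The following function plays the role of an effective lifetime:

$$Z(q)=\sum_{t\ge0}\beta^t(1-qu_t)^{k-1}=E\Big[\frac1{1-\beta^{1+J}}\Big],\qquad J\sim\mathrm{Bin}(k-1,q).\tag{1}$$

The second form comes from expanding $(1-q+q\beta^t)^{k-1}$. To interpret $Z$, suppose that newborn arms are good with probability $q$ and that exactly one arm is good now. Then $Z(q)$ is the expected number of steps in which that arm is the only good one. The function $Z$ is decreasing, with $1<Z\le Z(0)=L$.

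A *profile* is a continuous nonincreasing function $\gamma:[0,1]\to[0,1)$. We use the *plain* and *damped* profiles

$$\gamma^{\rm plain}(q)=1-\frac1{Z(q)},\qquad \gamma^{\rm damp}(q)=\frac{\gamma^{\rm plain}(q)}{1+p}.$$

Fix a profile. For $S\subseteq X$, let $\tau\ge0$ be the first time that the chain $P$ is outside $S$. Set $g^{S,q}(x)=1-E_x[\gamma(q)^\tau]$, with $\gamma^0=1$ and $\gamma^\infty=0$. This vector solves the linear system $g=0$ off $S$ and $g=1-\gamma(q)+\gamma(q)Pg$ on $S$. It is continuous in $q$ and nondecreasing in both $q$ and $S$.

The following procedure assigns an index $\iota(x)$ to every state and a pair $(q_\lambda,g_\lambda)$ to every level $\lambda\in[0,1)$.

---
**Algorithm** SWEEP
**input:** $(X,\pi,P,r)$, profile $\gamma$
$S\leftarrow\emptyset$; $q\leftarrow0$; $\lambda\leftarrow1$; $b\leftarrow r$
**while** $S\ne X$
&emsp; $q\leftarrow$ any root $q'\in[q,1]$ of $q'=\pi\cdot g^{S,q'}$
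&emsp; $v\leftarrow\frac{\gamma(q)}{1-\gamma(q)}Pg^{S,q}$
&emsp; $z\leftarrow\max_{x\notin S}\frac{b(x)+\lambda v(x)}{1+v(x)}$, attained at $x^*$
&emsp; Assign $(q,g^{S,q})$ to all levels in $[z,\lambda)$
&emsp; $b\leftarrow b+(\lambda-z)v$; $\lambda\leftarrow z$; $\iota(x^*)\leftarrow z$; $S\leftarrow S\cup\{x^*\}$
**end while**
Assign $q=1$ and $g\equiv1$ to all levels in $[0,\lambda)$

---

A root exists by continuity. Indeed, $\pi\cdot g^{S,q'}$ is at most 1, and at the old $q$ it is at least $q$ because $S$ has only grown. The update preserves $0\le b(x)\le\lambda$ for $x\notin S$, and it makes $b(x^*)=z$.

At level $\lambda$ write

$$\gamma=\gamma(q_\lambda),\qquad H=\frac1{1-\gamma},\qquad K=\gamma H=H-1,\qquad g^+=Pg_\lambda .$$

We usually suppress the subscript $\lambda$. Integrals are in $\lambda$, over $[0,1]$ unless limits are shown. By construction, $q=\pi\cdot g$ and

$$g(x)=\begin{cases}1-\gamma+\gamma g^+(x),&\lambda<\iota(x),\\0,&\lambda\ge\iota(x),\end{cases}\qquad\qquad \iota(x)=r(x)+\int_{\iota(x)}^1Kg^+(x).\tag{2}$$

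The quantities $q$, $g$ and $g^+$ are nonincreasing in $\lambda$. Hence $\gamma$ is nondecreasing in $\lambda$, and it is at most $\bar\gamma=\gamma(0)$. Let $\bar K=\bar\gamma/(1-\bar\gamma)$. For a constant profile, $\iota$ is the Gittins index.

**Theorem 1.** *(a) Run* SWEEP *with the plain profile, and let*

$$\Gamma_k(L)=\int\big(1-(1-q_\lambda)^k\big).$$

*The expected reward of any algorithm in $T$ steps is at most $T\,\Gamma_k(L)+kL$.*

*(b) Run* SWEEP *with the damped profile, and let*

$$\Lambda=\int\frac{L+1}{L+Z(q_\lambda)}\Big((1-q_\lambda)^k-F(\lambda)^k\Big).$$

*Every algorithm has $\mathrm{Reg}(T)\ge T\Lambda-kL$.*

The proof uses three lemmas, valid for any profile. The first concerns a single arm.

Write $f\succeq0$ if $\int_z^1f\ge0$ for all $z\in[0,1]$. A *weight* is a bounded, nonnegative, nondecreasing function of $\lambda$. A weight $\omega$ is a mixture of indicators of upper intervals, so $f\succeq0$ implies $\int\omega f\ge0$.

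Define $\ell(x)=Hg(x)-Kg^+(x)$. By (2), $\ell(x)$ equals $1$ below $\iota(x)$ and $-Kg^+(x)$ above it. Therefore

$$\int_z^1\ell(x)=r(x)-z\quad\text{if }z\le\iota(x),\qquad\quad r(x)-z\le\int_z^1\ell(x)\le0\quad\text{if }z>\iota(x).\tag{3}$$

In particular $r(x)=\int\ell(x)$, so $\ell$ splits the reward of a pull among the levels.

**Lemma 2.** *Statements (a)–(c) hold at every state.*

*(a) $H(a-g)-K(a-g^+)\succeq0$ and $H(a-g)\succeq0$.*

*(b) $H(g^+-g)\succeq0$.*

*(c) $\int_0^zK(1-g^+(x))\le\bar K\,E[(z-\mu)^+\mid x]$ for all $z\in[0,1]$.*

*(d) Let $x_1,\dots,x_m$ be states, and let each $g_i$ be either $g(x_i)$ or $g^+(x_i)$. For every weight $\omega$,*

$$\int\omega H\Big(\prod_i(1-g_i)-\prod_i(1-a(x_i))\Big)\ge0 .$$

*Proof.* We use the following principle. Let $f(x)$, $x\in X$, be bounded functions of $\lambda$. Suppose that for each $x$ and $z$, either $\int_z^1f(x)\ge0$ or $\int_z^1f(x)\ge\int_z^1\gamma\,(Pf)(x)$. Then $f(x)\succeq0$ for all $x$.

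To see this, let $m_0=\inf_{x,z}\int_z^1f(x)\le0$. The function $\gamma\mathbf 1_{[z,1]}$ is a mixture of indicators of upper intervals with total mass at most $\bar\gamma$. Hence $m_0\ge\bar\gamma m_0$, and so $m_0=0$.

(a) The first expression equals $a-\ell$. By (3) and Jensen's inequality,

$$\int_z^1\ell(x)\le(r(x)-z)^+\le E[(\mu-z)^+\mid x]=\int_z^1a(x).$$

The same expression equals $f-\gamma Pf$ for $f=H(a-g)$, so the principle gives the second claim.

(b) Let $f=H(g^+-g)$. If $z>\iota(x)$, then $f(x)\ge0$ on $[z,1)$. If $z\le\iota(x)$, we use $f-\gamma Pf=P\ell-\ell$. By (3), its integral over $[z,1]$ is at least $(Pr-z)-(r-z)=0$.

(c) Fix $z$. Put $e(x)=\int_0^zH(1-g(x))$ and $c(x)=E[(z-\mu)^+\mid x]$. We have $H(1-g)=1-\ell+K(1-g^+)$, and (3) gives $\int_0^z(1-\ell)\le(z-r)^+\le c$. Also $\int_0^zK(1-g^+)\le\bar\gamma Pe$. Thus $e\le c+\bar\gamma Pe$. Since $Pc=c$, iteration gives $e\le c/(1-\bar\gamma)$, whence $\bar\gamma Pe\le\bar Kc$.

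(d) Replace the factors one at a time. Each difference is the integral of $H(a(x_i)-g_i)$ against a weight. Now apply (a), noting that $a-g^+=P(a-g)$. $\square$

Next we account for deaths. Imagine that slots carry *marks*, and that a replaced slot receives a new mark with probability $q$. Let $N_t$ be the number of marked slots after $t$ rounds of deaths. Define

$$\psi_q(n)=\sum_{t\ge0}\Big((1-q)^k-\Pr(N_t=0\mid N_0=n)\Big).$$

The series converges geometrically. Shifting its index gives

$$E[\psi_q(N_1)\mid N_0=n]-\psi_q(n)=\mathbf 1\{n=0\}-(1-q)^k.\tag{4}$$

**Lemma 3.** *For $0\le n<k$ we have $\psi_q(n+1)-\psi_q(n)=Z(q)\,w_q(n)$, where*

$$w_q(n)=\frac1{Z(q)}\sum_{t\ge0}d_t\,y_t^{\,n},\qquad d_t=\beta^t(1-qu_t)^{k-1},\qquad y_t=\frac{(1-q)u_t}{1-qu_t}\le u_t .$$

*The function $w_q(n)$ is nonnegative and nonincreasing in both $n$ and $q$. Moreover $w_q(0)=1$ and $w_q(1)\le1/2$.*

*Proof.* The formula follows from $\Pr(N_t=0\mid N_0=n)=((1-q)u_t)^n(1-qu_t)^{k-n}$. Thus $w_q(n)$ is the mean of $y_t^n$ when $t$ has law $d_t/Z$. The number $y_t\in[0,1]$ is nondecreasing in $t$ and nonincreasing in $q$. Raising $q$ multiplies $d_t$ by a factor that is nonincreasing in $t$, so it makes $t$ stochastically smaller. This proves the monotonicity. Finally, $w_q(1)\le w_0(1)=\beta/(1+\beta)$. $\square$

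Given a pool $s=(x_1,\dots,x_k)$ and a level $\lambda$, mark each slot $i$ independently with probability $g(x_i)$, and let $N$ be the number of marks. With $Z=Z(q_\lambda)$, set

$$\theta=1-H/Z,\qquad h_\lambda(s)=(1-\theta)\,E\psi_q(N),\qquad h(s)=\int h_\lambda(s).$$

By Lemma 3, $h_\lambda$ varies over pools by at most $kH$. This is at most $kL$ for every profile that we use.

Suppose that slot $A$ is pulled. From here on, $a,g,g^+,\ell$ without arguments refer to $x_A$. Put

$$B=\prod_{i\ne A}(1-g(x_i)),\qquad C=\prod_{i\ne A}(1-a(x_i)),\qquad D=(1-g^+)(1-B).$$

So $D$ is the probability that, after the pull, slot $A$ is unmarked while another slot is marked.

**Lemma 4.** *Let $s'$ be the pool at the next step. At every level,*

$$\ell+E[h_\lambda(s')-h_\lambda(s)\mid s,A]=(1-\theta)\big(1-(1-q)^k\big)+\theta(g^++D)-\Delta,\tag{5}$$

*where $\Delta\ge0$. If $x_A$ has the largest index in the pool, then $\Delta\le w_q(1)D$.*

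*Proof.* Let $W=E\,w_q(N_{-A})$, where $N_{-A}$ counts the marks on the other slots. By Lemma 3,

$$B\le W\le B+w_q(1)(1-B)\le1 .$$

The quantity $E\psi_q(N)$ is affine in each marking probability, so the pull changes it in expectation by $ZW(g^+-g)$. A newborn arm is marked with probability $\pi\cdot g=q$. By (4), the deaths then change it in expectation by

$$(1-g^+)B-(1-q)^k=1-(1-q)^k-(g^++D).$$

Multiply both changes by $1-\theta=H/Z$ and add $\ell=g^+-H(g^+-g)$. This gives (5) with

$$\Delta=D-H(1-W)(g-g^+).$$

If $\lambda<\iota(x_A)$, then (2) gives $H(g-g^+)=1-g^+$. Hence $\Delta=(1-g^+)(W-B)$, which lies in $[0,w_q(1)D]$.

If $\lambda\ge\iota(x_A)$, then $g=0$ and so $\Delta\ge0$. If in addition $x_A$ has the largest index, no slot is marked. Then $B=W=1$ and $\Delta=0$. $\square$

*Proof of Theorem 1.* For the plain profile, $H=Z$ and $\theta=0$. Integrating (5) over $\lambda$ and summing over time proves (a).

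For the damped profile, direct calculation gives

$$K=\frac{Z-1}{1+pZ},\qquad \bar K=\frac{\beta}{2p},\qquad \theta=pK,\qquad 1-\theta=\frac{L+1}{L+Z}.\tag{6}$$

The expected largest payoff is $\int(1-F^k)$, and $E[(1-a)C]=F^k$ at every level and time. Subtract the expected reward $E\int\ell$, as given by (5), to obtain

$$\mathrm{Reg}(T)=T\Lambda+E[h(s_{T+1})-h(s_1)]+\sum_{t=1}^TE\,\Xi_t,\tag{7}$$

where, with all quantities evaluated at step $t$,

$$\Xi_t=\int\theta\big((1-g^+)B-(1-a)C\big)+\int\Delta .$$

The first integral is nonnegative by Lemma 2(d) with $\omega=p\gamma$. The second is nonnegative by Lemma 4. This proves (b). $\square$

## 5 Index algorithms for mortal arms

The computation behind these bounds also supplies the algorithm.

---
**Algorithm** MORTALINDEX
**input:** $(X,\pi,P,r)$, profile $\gamma$
Compute $\iota$ by SWEEP &emsp;&emsp; [*once, before play begins*]
**in each step**
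&emsp; Pull a live arm whose state has the largest index

---

### 5.1 Regret within a constant factor

**Theorem 5.** *With the damped profile,* MORTALINDEX *has $\mathrm{Reg}(T)\le12\,T\Lambda+4kL$. Consequently its steady-state regret $R$ satisfies*

$$\Lambda\le R^*\le R\le12\,\Lambda\le12\,R^* .$$

We will bound $E\,\Xi_t$ by $2\Lambda$ plus three quarters of the algorithm's own regret at step $t$. The next two lemmas supply these constants.

**Lemma 6.** *For the damped profile, $w_q(1)\le\frac34K/\bar K$.*

*Proof.* Let $\varphi(u)=(1-qu)^{k-1}$ and $\sigma=\sum_{t\ge1}d_tu_t$. By Lemma 3, $w_q(1)\le\sigma/Z$. We bound $\sigma$ in two ways.

First, $\varphi(u_t)$ is nonincreasing in $t$ and $u_t$ is increasing. So

$$\frac{\sigma}{Z-1}\le\frac{\sum_{t\ge1}\beta^tu_t}{\sum_{t\ge1}\beta^t}=\frac1{1+\beta},$$

and hence $\beta\sigma\le(Z-1)/2$.

Second, $qZ(q)$ is nondecreasing in $q$. Indeed, by (1), $kqZ(q)$ is the mean of the increasing function $j/(1-\beta^j)$, taken to be 0 at $j=0$, under $\mathrm{Bin}(k,q)$. Thus $\beta^iZ(\beta^iq)\le Z(q)$ for all $i\ge0$. We also have

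$$u_t=\sum_{i=1}^tp\beta^{i-1},\qquad u_{i+j}=u_i+\beta^iu_j,\qquad \varphi(u+u')\le\varphi(u)\varphi(u')\quad(u+u'\le1).$$

Therefore

$$\sigma=\sum_{i\ge1}p\beta^{i-1}\sum_{j\ge0}\beta^{i+j}\varphi(u_i+\beta^iu_j)\le\frac p\beta\sum_{i\ge1}d_i\,\beta^iZ(\beta^iq)\le\frac p\beta Z(Z-1).$$

Together the two bounds give

$$\beta\sigma\le(Z-1)\min\{\tfrac12,\,pZ\}\le\frac32(Z-1)\frac{pZ}{1+pZ}.$$

By (6), $w_q(1)\le\frac{3p}{2\beta}K=\frac34K/\bar K$. $\square$

**Lemma 7.** *For the damped profile, $\;kp\int F^{k-1}H\,(1-F-q)\le2\Lambda$.*

*Proof.* Fix a level, and put $\chi(v)=E\psi_q(\mathrm{Bin}(k,v))$. By Lemma 3, the derivative $\chi'(v)=kZ\,E\,w_q(\mathrm{Bin}(k-1,v))$ is nonincreasing, so $\chi$ is concave.

If $N_0\sim\mathrm{Bin}(k,v)$, then $N_1\sim\mathrm{Bin}(k,\beta v+pq)$. Take $v=1-F(\lambda)$. By (4) and concavity,

$$(1-q)^k-F^k=\chi(v)-\chi(\beta v+pq)\ge p\,(v-q)\,\chi'(v).$$

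Multiply by $1-\theta=H/Z$ and integrate:

$$\Lambda\ge kp\int H\,(v-q)\,E\,w_q(\mathrm{Bin}(k-1,v)).$$

Write $w_q(n)=\frac12\mathbf 1\{n=0\}+\tilde w_q(n)$. The first part contributes $\frac12kp\int F^{k-1}H(v-q)$.

By Lemma 3, $\tilde w_q(n)$ is nonnegative and nonincreasing in $n$ and $q$. Both $q$ and $v$ are nonincreasing in $\lambda$, so $E\,\tilde w_q(\mathrm{Bin}(k-1,v))$ is a weight. Averaging Lemma 2(a) over $\pi$ gives $H(v-q)\succeq0$. Hence the second part contributes a nonnegative amount. $\square$

*Proof of Theorem 5.* Fix a step $t$, and condition on the history and on the pulled slot $A$. Let $M_i$ be the largest live payoff outside slot $i$, so that $C=\Pr(M_A\le\lambda)$. Define

$$U=\int\frac K{\bar K}(1-g^+)(1-C),\qquad V=\int\frac K{\bar K}(1-g^+)(1-B).$$

Lemma 2(d) with $\omega=\gamma(1-g^+)$ gives $V\le U$. Since $M_A$ and $\mu_A$ are conditionally independent, Lemma 2(c) gives

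$$U=\frac1{\bar K}\,E\int_0^{M_A}K(1-g^+)\le E\,(M_A-\mu_A)^+ .\tag{8}$$

The right side is the conditional expected regret of step $t$.

Now $(1-g^+)B-(1-a)C=(a-g^+)C+(1-g^+)(B-C)$, and $\theta=pK=\frac\beta2K/\bar K$. By Lemmas 4 and 6, $\int\Delta\le\frac34V$. Hence

$$\Xi_t\le p\int CK(a-g^+)+\frac\beta2(U-V)+\frac34V\le p\int CH(a-g)+\frac34U.\tag{9}$$

The last step uses $V\le U$ and the first claim of Lemma 2(a), with the weight $C$.

It remains to bound the first term in (9). Let $\rho(x,z)=\int_z^1H(a(x)-g(x))$. Lemma 2(a) gives $\rho\ge0$, and Lemma 2(b) gives $P\rho(\cdot,z)\le\rho(\cdot,z)$. Removing the conditioning,

$$E\int CH(a-g)=E\,\rho(x_A,M_A)\le\sum_{i=1}^kE\,\rho(x_i,M_i).$$

Fix $i$, and draw in advance each arm's payoff and whole sequence of states. Condition on the death times, on any randomness used to break ties, and on all arms except the one in slot $i$ at step $t$. Then $M_i$ is fixed. The states of the remaining arm form a Markov chain with initial law $\pi$ and kernel $P$. The number of its pulls before step $t$ is a bounded stopping time for this chain, and $\rho(\cdot,M_i)$ is a supermartingale along it.

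By optional stopping, and because $M_i$ has distribution function $F^{k-1}$,

$$E\,\rho(x_i,M_i)\le E\sum_x\pi(x)\rho(x,M_i)=\int F^{k-1}H\,(1-F-q).\tag{10}$$

By Lemma 7, the first term in (9) therefore has expectation at most $2\Lambda$. Substituting (8) and (9) into (7) gives

$$\mathrm{Reg}(T)\le3T\Lambda+kL+\tfrac34\,\mathrm{Reg}(T).$$

This is the first claim. Theorem 1(b) gives the rest. $\square$

**Running time.** The roots in SWEEP need not be exact. Stop each bisection at width $\eta$ and keep the lower endpoint. By monotonicity, $q\le\pi\cdot g\le q+\eta$.

The equality $q=\pi\cdot g$ was used in three places. In Lemma 7 and in the upper bound (10), the inequality $q\le\pi\cdot g$ suffices. In Lemma 4, the right side of (5) increases by an amount between $0$ and $kp\eta H\le k\eta$. So the upper bound of Theorem 5 is unchanged, while Theorem 1(b) loses $k\eta$ per step.

Each bisection step evaluates (1) and solves one linear system. Thus $O(|X|(|X|^3+k)\log(k/\varepsilon))$ arithmetic operations yield an index with steady-state regret at most $12R^*+\varepsilon$.

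### 5.2 Twice the traffic matches the optimum

Define $L'$ by $1-1/L'=\beta^2$, so that $L'=L^2/(2L-1)$, slightly more than $L/2$. The system with lifetime $L'$ is the system with lifetime $L$ in which only every second step offers a pull.

**Theorem 8.** *Compute the index from the plain profile for lifetime $L'$, and run* MORTALINDEX *with this index when the lifetime is $L$. Its steady-state reward $G$ satisfies*

$$\mathrm{OPT}(L')\le\Gamma_k(L')\le G\le\mathrm{OPT}(L)\le\Gamma_k(L).$$

*Proof.* By Theorem 1(a), only $\Gamma_k(L')\le G$ needs proof. Let $Z$, $w_q$ and $\theta$ refer to the true lifetime $L$. The profile makes $H$ equal to the function (1) for lifetime $L'$:

$$H=\sum_{t\ge0}\beta^{2t}(1-qu_{2t})^{k-1}=E\Big[\frac1{1-\beta^{2(1+J)}}\Big].$$

Hence $\theta=1-H/Z$ is the mean of $\beta^{1+J}/(1+\beta^{1+J})$ when the binomial law of $J$ is reweighted by $1/(1-\beta^{1+J})$. The reweighted laws have a monotone likelihood ratio in $q$. So $\theta$ lies in $[0,\frac12]$ and is nonincreasing in $q$, which makes $\theta/(1-\theta)$ a weight.

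Next, $y_t\le1-\beta^t$ and $u_t\le u_{2t}$ give

$$Zw_q(1)\le Z-\sum_{t\ge0}\beta^{2t}(1-qu_t)^{k-1}\le Z-H .$$

Thus $w_q(1)\le\theta$, and so $\Delta\le\theta D$ in Lemma 4.

Let $\langle\cdot\rangle$ denote the expected average over $T$ steps. Substituting $g^+=\ell+H(g^+-g)$ in (5), we get

$$(1-\theta)\langle\ell\rangle\ge(1-\theta)\big(1-(1-q)^k\big)+\theta\,\langle H(g^+-g)\rangle-kL/T .$$

Divide by $1-\theta$ and integrate over $\lambda$. The middle term on the right has a nonnegative integral by Lemma 2(b). Hence the mean reward is at least $\Gamma_k(L')-2kL/T$. $\square$

In particular, if passing from $L$ to $L'$ multiplies the optimal regret by at most $c$, then this index is within a factor $c$ of optimal.

### 5.3 The state-aware and state-oblivious cases

**Corollary 9.** *Let $F$ be any distribution on $[0,1]$ and let $\varepsilon\in(0,1)$. In both the state-aware and the state-oblivious case,* MORTALINDEX *on a suitable finite state space has steady-state regret at most $12R^*+\varepsilon$. Here $R^*$ is the optimum over all algorithms for the original problem. The two cases need $O(1/\varepsilon)$ and $O(L^2\log^2(k/\varepsilon))$ states, respectively.*

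*Proof.* In the state-oblivious case, let the state count the successes and failures among the first $n$ pulls of an arm, and ignore later outcomes. Any algorithm for the original problem can be imitated in this model by drawing the ignored outcomes from their posterior predictive law. The observations then have the same law as before. The conditional expected payoff of a pull can differ only if the arm has already lived $n$ steps, and such an arm exists with probability at most $k\beta^n$. So truncation raises the optimal regret by at most $k\beta^n$. Take $n=\lceil L\ln(24k/\varepsilon)\rceil$.

In the state-aware case, record only the cell of a grid of mesh $\varepsilon/24$ that contains $\mu$. To imitate an algorithm, hand it a sample from $F$ conditioned on that cell. This raises the regret by at most $\varepsilon/24$.

In both cases, apply Theorem 5 with $\eta=\varepsilon/(24k)$. $\square$

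In the state-aware case with finite support, the algorithm is explicit. By (2), a known arm has its payoff as its index. Above the index $\mu^\circ$ of an unexplored arm we have $q=0$, so

$$\mu^\circ=E\mu+\bar K\,E(\mu-\mu^\circ)^+ .$$

For the plain profile, $\bar K=L-1$, and $\mu^\circ$ is the optimal reward $\max_\mu\Gamma(\mu)$ found in [4]. Since $q\ge p$ below $\mu^\circ$, we have $(1-\beta^k)\mu^\circ\le\Gamma_k(L)\le\mu^\circ$. Theorem 1(a) thus sharpens their bound and recovers it as $k\to\infty$.

For the damped profile, $\bar K=(L-1)/2$. MORTALINDEX then uses the threshold of their algorithm DETOPT for lifetime $(L+1)/2$, and it falls back on the best known arm when no unexplored arm is left.

## 6 Comparison with the Gittins index

The natural competitor is the Gittins index with discount factor $\beta$, which accounts for an arm's death but ignores the birth of rivals. It admits no guarantee like Theorem 5.

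**Proposition 10.** *For every $k\ge2$ and $L\ge4k^2$ there is an instance, with side information at birth, on which the Gittins index policy with discount $\beta$ has steady-state regret at least $\frac{k-1}{32}R^*$.*

*Proof.* A newborn arm has one of three visible types.

- With probability $1/2$ it is *gold*, with payoff 1.
- With probability $1/4$ it is *silver*, with payoff $1/2$.
- With probability $1/4$ it is *risky*. Its payoff is 1 with probability $p$ and 0 otherwise, and one pull reveals which.

An algorithm that prefers gold, then silver, has regret only when there is no gold arm and some risky arm has payoff 1. Thus

$$R^*\le k\cdot\tfrac p4\cdot2^{-(k-1)}=kp\,2^{-k-1}.$$

An unexplored risky arm has Gittins index $1/(1+\beta)\in(\frac12,1)$. Fix a step $t$ and slots $i\ne j$, and consider the event that all of the following hold.

- Slot $i$ holds the only gold arm.
- Slot $j$ holds a risky arm that is no older than this gold arm.
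- No risky arm in the pool has payoff 1.
- The gold arm is replaced by a silver one after step $t$.
- No other death occurs after any of the steps $t,\dots,t+k-1$.

Since $\beta^{k^2+k}\ge\frac12$, this event has probability at least

$$\tfrac12\cdot\tfrac14\cdot2^{-(k-2)}\cdot\tfrac12\cdot\tfrac p4\cdot\beta^{k^2+k}\ge p\,2^{-k-5}.$$

On this event, arm $j$ is unexplored at step $t$, because a gold arm was present throughout its life. The policy pulls it within the next $k-1$ steps, at regret $1/2$. No arm is counted twice, since any later gold arm is younger than arm $j$. Summing over $i$ and $j$, the steady-state regret is at least $k(k-1)p\,2^{-k-6}$. $\square$

In this example the information gained is useful only while there is no gold arm, and such a spell lasts about $2L/k$ steps. The Gittins index values it as if it were useful for $L$ steps. The function $Z$ corrects this.

## 7 Conclusions

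Although the mortal bandit is restless, a fixed priority order on single-arm states solves it up to a universal constant factor in regret. The order comes from a Gittins-type computation whose discount factor depends on the payoff level. The same computation estimates the optimal regret within a factor of 12, and a variant matches the optimal reward when given twice the traffic.

We do not expect the constant 12 to be tight. Our proofs use a known arm distribution, observed deaths and a common death rate. It remains open whether an efficient algorithm achieves a universal constant when death rates differ between arms or when deaths go unnoticed.
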